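# Sharp solutions of stochastic programs with equilibrium constraints, doubly exponential convergence and optimal sample sizes

Claude

*Autonomous unpublished manuscript*

This article determines how fast a sharp solution of a stochastic program with equilibrium constraints can be found from an i.i.d. sample of size $N$. Suppose that the feasible set is convex and compact, the equilibrium is unique, the integrand is $L$-Lipschitz, and the expected cost grows with slope at least $\varepsilon<L$ away from its minimizer. We prove that the error of the sample average approximation is almost surely at most $\exp(-e^{(\beta-o(1))N})$, where $\beta=-\frac12\log(1-\varepsilon^2/L^2)$. No estimator can guarantee a larger exponent, even for affine data and a lower level that projects onto a convex body in $\mathbb R^3$. With affine data and a polyhedral lower level, the solution can be found exactly with high probability. For a scalar decision and fixed small $\varepsilon/L$ and failure probability, the worst-case sample size is then linear in the number of inequalities defining the polyhedron. For well-conditioned, strongly monotone complementarity constraints it is only logarithmic in their number.

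**Keywords:** stochastic programming; equilibrium constraints; sample average approximation; sharp minimum; doubly exponential convergence; minimax lower bound

## 1. Introduction

The subject of this article is the stochastic mathematical program with equilibrium constraints (SMPEC)

$$\operatorname*{Min}_{x\in\mathcal X}\ \big\{f(x):=\mathbb E[Q(x,\xi)]\big\},\qquad Q(x,\xi):=c(x)+F(x,\bar y(x,\xi),\xi). \tag{1.1}$$

The set $\mathcal X\subset\mathbb R^n$ is convex and compact, $c$ is a deterministic first-stage cost, and $\xi$ is a random vector with values in a set $\Xi$. We denote by $\bar y(x,\xi)$ the solution, assumed throughout to exist and be unique, of the variational inequality

$$0\in H(x,y,\xi)+\mathcal N_{\mathcal C}(y), \tag{1.2}$$

where $\mathcal N_{\mathcal C}$ is the normal cone to a closed convex set $\mathcal C\subset\mathbb R^m$. Given an i.i.d. sample $\xi^1,\dots,\xi^N$, the sample average approximation (SAA) method minimizes $\hat f_N(x):=N^{-1}\sum_jQ(x,\xi^j)$ over $\mathcal X$. We study the case where $f$ has a *sharp* minimizer $\bar x$, meaning that $f(x)\ge f(\bar x)+\varepsilon\|x-\bar x\|$ on $\mathcal X$.

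Shapiro and Homem-de-Mello [10] showed that SAA solves certain convex problems with a sharp minimizer exactly, with probability tending to one exponentially fast. Shapiro et al. [11] related the required sample size to a condition number. Shapiro and Xu [12, Theorem 5.4] gave a non-convex version for SMPECs. If $Q(\cdot,\xi)$ is Lipschitz and directionally differentiable at $\bar x$, and exponential moment conditions hold, then $\bar x$ is a sharp local minimizer of $\hat f_N$ outside an event of exponentially small probability. Tian and Royset [14] recently proved eventual exact identification of sharp global minimizers under separability or definability conditions. The constants in their convergence rate are not explicit, and their counterexamples in [13] show that the underlying laws of large numbers fail for general Lipschitz integrands. For such integrands one can transfer uniform bounds on $\hat f_N-f$ to the solutions [8,12], which gives errors of order about $N^{-1/2}$.

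The analysis in [12] raises two questions. First, strong monotonicity gives Lipschitz continuity of $\bar y$ for every convex $\mathcal C$, whereas directional differentiability needs much more [12, Propositions 3.1 and 3.2]. What is the rate under Lipschitz continuity alone? Second, knowing that $\bar x$ is among the local minimizers of $\hat f_N$ does not tell us which one it is. How large a sample is needed to find it?

We answer both. If $Q(\cdot,\xi)$ is $L$-Lipschitz and $\varepsilon<L$, the SAA error is with probability one (w.p.1) at most

$$\exp\big(-e^{(\beta-o(1))N}\big),\qquad \beta:=-\tfrac12\log\big(1-\varepsilon^2/L^2\big). \tag{1.3}$$

We construct an SMPEC with affine data and $m=3$, and a family of distributions, on which no estimator improves the exponent $\beta$. We also show that SAA attains accuracy $\delta$ with probability $1-\alpha$ from a sample whose size is of order

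$$\frac{L^2}{\varepsilon^2}\Big[n+\Lambda+\log\frac1\alpha\Big]. \tag{1.4}$$

Here $L$ is a Lipschitz constant of both $Q$ and $Q-c$, the set $\mathcal X$ has diameter one, and $\Lambda$ is as follows.

| Setting | Accuracy | $\Lambda$ |
|---|---|---|
| Any Lipschitz integrand | $0<\delta\le1/16$ | $\log\log(1/\delta)$ |
| Affine $H,F$; $\mathcal C$ a polyhedron with $\ell$ inequalities | exact | $\ell$ |
| Smooth $H,F$ with condition parameter $\chi$; $H$ strongly monotone; $\mathcal C$ a box | exact | $\log(2+m\log\chi)$ |

For $\varepsilon\le L/144$ and $\alpha\le1/8$ we prove matching worst-case lower bounds for all estimators. They cover every $n$ in the first row, $n=1$ and $\ell\ge24$ in the second, and $n=1$, $m\ge2$ and $2\sqrt m\le\chi\le e^m$ in the third.

Several ingredients have precedents. The upper bounds use standard peeling and chaining [15]. Projections without directional derivatives appear in [1,6,9]. Random digits attached to shrinking intervals are used in [13]. Our polyhedron is built by iterated reflections, as in [2,5]. Carmon and Hinder [3] obtained a double logarithm from a search over geometric scales, in a lower bound for first-order methods in convex optimization.

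Section 2 states the assumptions and gives an example. Section 3 contains the deterministic results on (1.2). Section 4 establishes the rate (1.3), and Section 5 the sample size (1.4).

## 2. Preliminaries and an example

### 2.1 *Assumptions and notation*

Norms are Euclidean, and $O(1)$ stands for an absolute constant. Put $R(x,\xi):=Q(x,\xi)-c(x)$. We assume that $Q(x,\cdot)$ is measurable and integrable, and we use the following conditions.

**(A1)** $\mathcal X$ is convex and compact, with diameter at most $D$.

**(A2)** $Q(\cdot,\xi)$ is Lipschitz on $\mathcal X$ with a constant $\kappa(\xi)$ such that $\mathbb E[e^{t\kappa}]<\infty$ for some $t>0$.

**(A2′)** $Q(\cdot,\xi)$ and $R(\cdot,\xi)$ are $L$-Lipschitz on $\mathcal X$ for every $\xi\in\Xi$.

**(A3)** There are $\bar x\in\mathcal X$ and $\varepsilon>0$ with $f(x)\ge f(\bar x)+\varepsilon\|x-\bar x\|$ for all $x\in\mathcal X$.

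A sharp local minimizer is covered by intersecting $\mathcal X$ with a ball. Let $\mathrm{err}_N$ be the largest distance from $\bar x$ to a minimizer of $\hat f_N$ over $\mathcal X$. An *estimator* is a measurable function of the sample. It may depend on all the data of the problem and on a family of candidate distributions, but not on which of them is the true one.

The last two rows of the table refer to the following conditions.

**(P)** $\mathcal C$ is defined by $\ell$ linear inequalities and any number of linear equations. For every $\xi$, both $H$ and $F$ are affine in $(x,y)$.

**(B)** $\mathcal C$ is a product of $m$ closed intervals, possibly unbounded, and $H,F$ are continuously differentiable in $(x,y)$. There is $\chi\ge\max\{2,D\}$ such that, for every $\xi$, the following hold on $\mathcal X\times\operatorname{conv}\bar y(\mathcal X,\xi)$. The derivatives of $H$ and $F/L$ in $(x,y)$ have operator norm at most $\chi$ and are $\chi$-Lipschitz, and $a^T\nabla_yH\,a\ge\|a\|^2/\chi$ for all $a\in\mathbb R^m$.

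Condition (B) includes complementarity constraints, for which $\mathcal C=\mathbb R^m_+$.

### 2.2 *A program for which SAA is never exact*

We call (1.1) a *projection program* if $\mathcal X=[0,1]$, $\Xi\subset\mathbb R$ is compact, $c=0$, and

$$H(x,y,\xi)=y-(x,\xi,0),\qquad F(x,y,\xi)=\frac{y_1-x/2}{\eta},\qquad \mathcal C=\{y\in\mathbb R^3:G(y)\le0\}.$$

Here $\eta>0$, the set $\mathcal C$ is compact, and $G$ is convex, has a Lipschitz gradient and is negative somewhere. Thus $\bar y(x,\xi)$ is the projection of $(x,\xi,0)$ onto $\mathcal C$.

*Example 2.1* Let $\xi$ be uniform on $[-1,1]$, and let

$$Q(x,\xi)=x/2+x\sin(\xi\log x),\qquad Q(0,\xi)=0.$$

The function $u(x,\xi):=\int_0^xQ(t,\xi)\,dt$ has bounded second derivatives on $(0,1]\times[-1,1]$. By Proposition 3.3 below, applied with $g=\nabla u$, this $Q$ is the integrand of a projection program.

By symmetry $f(x)=x/2$, so $\bar x=0$ is a sharp minimizer. W.p.1 the numbers $\xi^1,\xi^2,\dots$ are linearly independent over the rationals. Kronecker's theorem then gives arbitrarily small $x>0$ for which $\xi^1\log x,\dots,\xi^N\log x$ are all as close as we like to $-\pi/2$ modulo $2\pi$. Hence, w.p.1,

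$$\liminf_{x\downarrow0}\ \hat f_N(x)/x=-1/2\qquad\text{for every }N.$$

So $\bar x$ is never a local minimizer of $\hat f_N$. Every hypothesis of [12, Theorem 5.4] holds here except directional differentiability of the integrand. The same recurrence limits the uniform consistency of empirical characteristic functions [4].

## 3. Solutions of variational inequalities along rays

Under (A1) and (A2′), fix $\bar x\in\mathcal X$ and define

$$\psi_x(\xi):=\frac{R(x,\xi)-R(\bar x,\xi)}{\|x-\bar x\|},\qquad x\in\mathcal X\setminus\{\bar x\}.$$

For $\delta\ge0$, consider the total variation of $t\mapsto\psi_{\bar x+td}(\xi)/L$ on $\{t>\delta:\bar x+td\in\mathcal X\}$. Let $\mathcal V(\delta)$ be its supremum over $\xi\in\Xi$ and unit vectors $d$. This quantity will control the sample size in Section 5.

**PROPOSITION 3.1** *Suppose that (A1) and (A2′) hold. Then:*

*(a) $\mathcal V(\delta)\le2\log(D/\delta)$ for $0<\delta<D$;*

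*(b) $\mathcal V(0)\le2^{\ell+1}$ under (P);*

*(c) $\mathcal V(0)\le O(1)\,m\log\chi$ under (B).*

*Proof* Fix $\xi$ and $d$. Put $y(t):=\bar y(\bar x+td,\xi)$ and $g(t):=R(\bar x+td,\xi)-R(\bar x,\xi)$. The variation to be bounded is

$$\int\frac{|g(t)-tg'(t)|}{Lt}\,\frac{dt}{t}. \tag{3.1}$$

The first fraction is at most 2, which proves (a).

For (b), let $I$ be a subset of the inequalities. Consider the pairs $(t,y)$ for which the Karush–Kuhn–Tucker system of (1.2) holds with the inequalities in $I$ active and the other inequality multipliers zero. These pairs form a convex set. By uniqueness, this set is the graph of an affine function on an interval. So the range of $t$ is covered by at most $2^\ell$ closed intervals on which $g$ is affine. On each of them $g(t)/(Lt)$ is monotone and has variation at most 2.

For (c), let $K\ge2$ denote quantities bounded by a fixed power of $\chi$. They may increase from line to line. Put

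$$r(t):=H(\bar x+td,y(t),\xi),\qquad z(t):=y(t)-r(t).$$

Adding the variational inequalities at $t$ and $t'$ gives $(r(t)-r(t'))^T(y(t)-y(t'))\le0$. With (B) this yields $\|y(t)-y(t')\|\le\chi^2|t-t'|$, so $r$ and $z$ are $K$-Lipschitz. Moreover, (1.2) says that

$$y_i=\pi_i(z_i),\qquad r_i=\pi_i(z_i)-z_i,$$

where $\pi_i$ is the projection onto the $i$-th interval. List as $\Delta_1,\dots,\Delta_q$ the positive distances from each $z_i(0)$ to the finite endpoints of the $i$-th interval. Then $q\le2m$.

Fix $t>0$ at which $y$ is differentiable, and put

$$a:=y(t)-y(0)-ty'(t),\qquad b:=r(t)-r(0)-tr'(t).$$

The endpoints of the $i$-th interval divide $\mathbb R$ into at most three closed pieces. One of them, $J_i$, contains $z_i(t_k)$ for some sequence $t_k\to t$ with $t_k\ne t$. It therefore contains $z_i(t)$. One of the two 1-Lipschitz functions $\pi_i$ and $\pi_i-\mathrm{id}$ is constant on $J_i$, and the corresponding function $y_i$ or $r_i$ has derivative zero at $t$. Hence

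$$\min\{|a_i|,|b_i|\}\le h_i:=\operatorname{dist}(z_i(0),J_i).$$

We have $h_i\le|z_i(t)-z_i(0)|\le Kt$, and a non-zero $h_i$ is one of the listed distances for coordinate $i$. Consequently,

$$|a^Tb|\le\|h\|(\|a\|+\|b\|),\qquad \|h\|\le\sum_{j=1}^q\Delta_j\mathbf 1\{\Delta_j\le Kt\}. \tag{3.2}$$

Taylor expansion of $H$ at $(\bar x+td,y(t))$ gives $\|b-\nabla_yH\,a\|\le Kt^2$. By (3.2),

$$\|a\|^2/\chi\le a^T\nabla_yH\,a\le K(\|h\|+t^2)\|a\|+K\|h\|t^2,$$

and so $\|a\|\le K(\|h\|+t^2)$. The same expansion of $F$ gives $|g(t)-tg'(t)|\le LK(\|a\|+t^2)$. It follows that

$$\frac{|g(t)-tg'(t)|}{Lt}\le\min\{2,Kt\}+\sum_{j=1}^q\min\Big\{2,\frac{K\Delta_j}{t}\Big\}\mathbf 1\Big\{t\ge\frac{\Delta_j}{K}\Big\}.$$

Integrate with respect to $dt/t$ over $(0,\chi]$. The first term contributes at most $1+2\log(K\chi)$, and each of the others at most $1+4\log K$. By (3.1), this proves (c). ■

The gap between (b) and (c) is real. The next result shows that the projection of a line onto a polyhedron with few inequalities can carry different information at exponentially many scales.

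**PROPOSITION 3.2** *Let $p\ge2$ be an integer and $\varepsilon>0$. There is a polyhedron $\mathcal C\subset\mathbb R^{4p+1}$, defined by $12p$ inequalities and one equation, with the following property. There are distinct numbers $x_b\in(0,1]$ and distinct vectors $\xi_s$, indexed by $b,s\in\{0,1\}^p$, such that for $H(x,y,\xi)=y-xe_1-\xi$,*

$$\Big|\tfrac{13}2\,\bar y_2(x_b,\xi_s)-(-1)^{b^Ts}x_b\Big|\le\varepsilon x_b\qquad\text{for all }b,s. \tag{3.3}$$

*Proof* Put $a_i:=2^{2^i-1}$ and $M:=2\cdot4^{2^p}$. Take variables $z$ and $\lambda_i,B_i,S_i,W_i$ for $i=1,\dots,p$. Define linear functions of them by $U_0=V_0=W_0=z$ and

$$U_i=U_{i-1}+a_i\lambda_i,\qquad V_i=V_{i-1}-\frac{\lambda_i}{a_i},\qquad \mu_i=a_iV_{i-1}-\frac{U_{i-1}}{a_i}-\lambda_i.$$

Let $\Pi$ be the polyhedron defined by $V_p=1$ and, for each $i$,

$$\begin{gathered}0\le B_i\le\lambda_i,\qquad 0\le z-B_i\le\mu_i,\qquad 0\le S_i\le1,\\ |W_i-W_{i-1}|\le\min\{2B_i,MS_i\},\\ |W_i+W_{i-1}|\le2(z-B_i)+M(1-S_i).\end{gathered} \tag{3.4}$$

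These are 12 linear inequalities for each $i$.

Fix $b$ and $s$. Put $t_0:=1$, and let $t_i:=t_{i-1}$ if $b_i=0$ and $t_i:=a_i^2/t_{i-1}$ if $b_i=1$. By induction, $(b_1,\dots,b_i)\mapsto t_i$ is a bijection onto $\{4^j:0\le j<2^i\}$. In particular $t_{i-1}\le a_i/2$, so

$$\gamma_i:=a_i/t_{i-1}-t_{i-1}/a_i\ge3/2.$$

Write $t:=t_p$, $w:=(-1)^{b^Ts}$ and $x_b:=13t/4$. Define a *reference point* by

$$z=t,\quad\lambda_i=tb_i\gamma_i,\quad B_i=tb_i,\quad S_i=s_i,\quad W_i=t(-1)^{b_1s_1+\dots+b_is_i}.$$

At this point $U_i=tt_i$, $V_i=t/t_i$ and $\mu_i=t(1-b_i)\gamma_i$. Hence it belongs to $\Pi$.

For an arbitrary point of $\Pi$, put $E:=\sum_i|B_i-zb_i|$ and $E':=\sum_i|S_i-s_i|$. The quantities $\Gamma_i:=U_i/t_i+t_iV_i-2z$ satisfy $\Gamma_0=0$ and

$$\Gamma_i-\Gamma_{i-1}=\begin{cases}\gamma_i\lambda_i,&b_i=0,\\ \gamma_i\mu_i,&b_i=1.\end{cases}$$

By (3.4), each increment is at least $\frac32|B_i-zb_i|$. Since $V_p=1$, we obtain

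$$U_p-t^2\ge2t(z-t)+\tfrac32tE. \tag{3.5}$$

The constraints on $W_i$ show, in each of the cases $s_i=0$, $b_i=0$ and $b_i=s_i=1$, that

$$|W_i-(-1)^{b_is_i}W_{i-1}|\le2|B_i-zb_i|+M|S_i-s_i|.$$

Therefore $|W_p-wz|\le2E+ME'$, and

$$wW_p\ge z-2E-ME'. \tag{3.6}$$

Consider $\Phi:=\frac12(z-x_b)^2+\frac18W_p^2+U_p+M^2E'$, and let $\Phi^*$ be its value at the reference point. Expanding the squares and then using (3.5) and (3.6), we get

$$\begin{aligned}\Phi-\Phi^*&\ge\tfrac18(W_p-tw)^2-\tfrac94t(z-t)+\tfrac t4(wW_p-t)+U_p-t^2+M^2E'\\&\ge\tfrac18(W_p-tw)^2+tE+(M^2-tM/4)E'\\&\ge\tfrac18(W_p-tw)^2.\end{aligned} \tag{3.7}$$

Let $\zeta$ collect the variables other than $z$ and $W_p$. For $\tau>0$, let $\mathcal C$ be the image of $\Pi$ under $y=(z,W_p/2,\tau\zeta)$. On $\Pi$ we have $E'=\sum_i[s_i+(1-2s_i)S_i]$. So there are distinct vectors $\xi_s$, independent of $b$, with $U_p+M^2E'=-\xi_s^Ty+\text{const}$.

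The projection of $x_be_1+\xi_s$ onto $\mathcal C$ thus minimizes $\Phi+\tau^2\|\zeta\|^2/2$. Compare it with the reference point, whose $\zeta$-component we call $\zeta^*$. By (3.7), the projection satisfies $|W_p-tw|\le2\tau\|\zeta^*\|$. There are finitely many pairs $(b,s)$, so (3.3) holds for small $\tau$. Finally, divide $\mathcal C$, the $x_b$ and the $\xi_s$ by $\max_bx_b$. ■

For general convex sets there is much more freedom, already in $\mathbb R^3$.

**PROPOSITION 3.3** *Let $\Xi\subset\mathbb R$ be compact and $Z:=[0,1]\times\Xi$. Suppose that $u:Z\to\mathbb R$ and $g:Z\to\mathbb R^2$ satisfy, for some $M>0$ and all $w,w'\in Z$,*

$$\begin{gathered}|u(w')-u(w)-g(w)^T(w'-w)|\le M\|w'-w\|^2,\\ \|g(w')-g(w)\|\le M\|w'-w\|.\end{gathered} \tag{3.8}$$

*Then there is a projection program whose integrand $Q$ equals $g_1$ on $Z$.*

*Proof* Put $\eta:=1/(100M)$ and

$$\phi(w):=A+\tfrac14\|w\|^2-\eta u(w),\qquad q(w):=\tfrac12w-\eta g(w),\qquad h:=\sqrt{2\phi-\|q\|^2}.$$

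The functions $u$ and $g$ are bounded and Lipschitz on $Z$. We can therefore choose the constant $A$ so large that $h\ge1$ and $h$ is $0.1$-Lipschitz. Define

$$v(w):=(q(w),-h(w)),\qquad y(w):=(w,0)-v(w).$$

Then $\|v\|^2=2\phi$. Using primes for values at $w'$, we have

$$\begin{aligned}v^T(y'-y)&=q^T(w'-w)-(\phi'-\phi)+\tfrac12\|v'-v\|^2\\&\le\big[-0.24+\tfrac12(0.51^2+0.1^2)\big]\|w'-w\|^2\le-0.1\|w'-w\|^2.\end{aligned}$$

The function $v$ is bounded and $\nu:=v/\|v\|$ is Lipschitz. Hence, for some $r>0$ and all $w,w'$,

$$\nu^T\big[(y'-r\nu')-(y-r\nu)\big]=\nu^T(y'-y)+\tfrac r2\|\nu'-\nu\|^2\le0. \tag{3.9}$$

Let $\mathcal C_0$ be the convex hull of $\{y(w)-r\nu(w):w\in Z\}$, which is compact. The function $G:=\operatorname{dist}(\cdot,\mathcal C_0)^2-r^2$ is convex, has a Lipschitz gradient and is negative on $\mathcal C_0$. The point $y(w)$ lies in $\mathcal C:=\{G\le0\}$, and by (3.9) it maximizes $\nu(w)^Ty$ over $\mathcal C$. Thus $v(w)\in\mathcal N_{\mathcal C}(y(w))$, so $y(w)$ is the projection of $(w,0)$. For $w=(x,\xi)$ its first coordinate is $x/2+\eta g_1(w)$. ■

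## 4. Doubly exponential convergence

Example 2.1 shows that exact convergence can fail without directional differentiability. The error is nevertheless extremely small.

**THEOREM 4.1** *Suppose that (A1), (A2) and (A3) hold. Then there is $\beta>0$ such that, for every $b\in(0,\beta)$, w.p.1*

$$\mathrm{err}_N\le\exp(-e^{bN})\qquad\text{for all large }N.$$

*If $\kappa\equiv L>\varepsilon$, one can take $\beta=-\frac12\log(1-\varepsilon^2/L^2)$.*

*Proof* For $x\ne\bar x$ put $\varphi_x(\xi):=[Q(x,\xi)-Q(\bar x,\xi)]/\|x-\bar x\|$. Then $|\varphi_x|\le\kappa$ and $\mathbb E\varphi_x\ge\varepsilon$, so

$$\mathbb E e^{-\lambda\varphi_x}\le1-\lambda\varepsilon+\tfrac12\lambda^2\,\mathbb E[\kappa^2e^{\lambda\kappa}].$$

Hence there are $\lambda,\beta>0$ such that

$$\mathbb Ee^{-\lambda\varphi_x}\le e^{-\beta}\qquad\text{for all }x\ne\bar x. \tag{4.1}$$

If $\kappa\equiv L$, convexity of the exponential bounds the left-hand side by $\cosh(\lambda L)-(\varepsilon/L)\sinh(\lambda L)$. When $\tanh(\lambda L)=\varepsilon/L$ this equals $\sqrt{1-\varepsilon^2/L^2}$, which gives the stated $\beta$.

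Let $0<\delta<D$ and $J:=\lceil\log_2(D/\delta)\rceil$. The points of $\mathcal X$ farther than $\delta$ from $\bar x$ lie in the shells

$$\{x\in\mathcal X:r/2<\|x-\bar x\|\le r\},\qquad r=2^{-k}D,\quad0\le k<J.$$

In each shell choose an $(r/N)$-net with at most $(3N)^n$ points.

Put $L':=\mathbb E\kappa+1$ and $\hat\kappa_N:=N^{-1}\sum_j\kappa(\xi^j)$. Suppose that $\hat\kappa_N\le L'$ and that a shell contains a minimizer of $\hat f_N$. Then some point $x'$ of its net satisfies $\hat f_N(x')-\hat f_N(\bar x)\le L'r/N$, and hence $\sum_j\varphi_{x'}(\xi^j)\le2L'$. By (4.1), Markov's inequality and a union bound,

$$\operatorname{Prob}\{\mathrm{err}_N>\delta,\ \hat\kappa_N\le L'\}\le J(3N)^ne^{2\lambda L'}e^{-\beta N}.$$

For $\delta=\exp(-e^{bN})$ these bounds are summable in $N$. The Borel–Cantelli lemma and the law of large numbers for $\hat\kappa_N$ finish the proof. ■

Neither the form of this bound nor the constant $\beta$ can be improved by any method. Let $\Theta:=\{-1,1\}^{\mathbb N}$, equipped with the fair coin-tossing measure.

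**THEOREM 4.2** *(a) Let $0<\varepsilon<L$ and let $\beta$ be as in (1.3). There are a projection program and distributions $P_\theta$, $\theta\in\Theta$, such that (A1), (A2′) and (A3) hold under each $P_\theta$, with minimizer $x_\theta$, and the following is true. For every sequence of estimators $\tilde x_N$, almost every $\theta$ and every $b>\beta$, w.p.1 under $P_\theta$,*

$$|\tilde x_N-x_\theta|\ge\exp(-e^{bN})\qquad\text{for all large }N. \tag{4.2}$$

*(b) For $\varepsilon=L/2$, the same statement with $\log4$ in place of $\beta$ holds for a projection program whose expected cost under $P_\theta$ is $\varepsilon|x-x_\theta|$ plus a constant.*

*Proof* By scaling the objective we may take $L=1$. Choose $r\in(0,1/32]$ with $\varepsilon+3r<1$, and put $r_k:=r/k$ and $l_k:=r_1\cdots r_k$, with $l_0:=1$.

*The program.* The interval of level 0 is $[0,1]$. Each interval of level $k-1$ contains two intervals of level $k$, namely its leftmost and rightmost closed subintervals of length $l_k$. The open interval between them is a *gap of level $k$*. The gaps cover $[0,1]$ up to a null set. Label left by $-1$ and right by $1$. Then $\theta\in\Theta$ determines nested intervals $I_k(\theta)$ that shrink to a point $x_\theta$.

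Encode a sequence $\omega\in\{-1,0,1\}^{\mathbb N}$ by $\xi=\sum_k\omega_k4^{-k}$, and let $\Xi$ be the compact set of these numbers. If $\omega$ and $\omega'$ first differ at position $k$, then $|\xi-\xi'|\ge4^{-k}/3$. In both parts we take

$$Q(x,\xi):=\int_0^x\sigma(t,\omega)\,dt,$$

where $|\sigma|\le1$, and on each gap of level $k$ the slope $\sigma$ is a constant determined by that gap and by $\omega_1,\dots,\omega_k$.

Every such $Q$ is the integrand of a projection program. Indeed, if $\omega$ and $\omega'$ first differ at $k$, their slopes agree outside the intervals of level $k-1$. These have total length $2^{k-1}l_{k-1}\le16^{1-k}$. Thus

$$|Q(x,\xi)-Q(x,\xi')|\le2\cdot16^{1-k}\le288|\xi-\xi'|^2.$$

Since $Q(\cdot,\xi)$ is 1-Lipschitz, the functions $u(x,\xi):=\int_0^xQ(t,\xi)\,dt$ and $g:=(Q,0)$ satisfy (3.8), and Proposition 3.3 applies.

*Slopes and distributions for (a).* Let $\sigma=-\omega_k$ on every gap of level $k$. Under $P_\theta$, let the $\omega_k\in\{-1,1\}$ be independent with means $\gamma_k\theta_k$, where $\gamma_k:=\varepsilon+3r_k$.

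To verify (A3), take $x\ne x_\theta$ and let $k$ be the first level with $x\notin I_k(\theta)$. Let $z$ be the endpoint of $I_k(\theta)$ nearest to $x$. Along the level-$k$ gap adjacent to $z$, the function $f$ increases away from $z$ with slope $\gamma_k\ge\varepsilon$. If $x$ lies beyond this gap, then

$$f(x)-f(z)\ge\gamma_k(1-2r_k)l_{k-1}-r_kl_{k-1}\ge\varepsilon l_{k-1}.$$

In either case $f(x)-f(z)\ge\varepsilon|x-z|$. Unless $z=x_\theta$, repeat the argument with $z$ in place of $x$. The resulting points move monotonically to $x_\theta$, and adding the inequalities gives (A3).

*Slopes and distributions for (b).* Under $P_\theta$, let the $\omega_k$ be independent, equal to $\theta_k$ with probability $3/4$ and to $0$ otherwise. On the gap of level $k$ inside the interval with labels $j_1,\dots,j_{k-1}$, put

$$\sigma:=T_1\circ\dots\circ T_{k-1}\big(-\tfrac23\omega_k\big),\qquad T_i(s):=\begin{cases}(2j_i-s)/3,&\omega_i=-j_i,\\ s,&\text{otherwise.}\end{cases}$$

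Each $T_i$ maps $[-1,1]$ into itself. If $j_i=\theta_i$ for all $i<k$, every $T_i$ is the identity and $\mathbb E\sigma=-\theta_k/2$. Otherwise let $i$ be the first index with $j_i\ne\theta_i$. Then $T_1,\dots,T_{i-1}$ are identities, and the argument $s$ of $T_i$ is independent of $\omega_i$. Hence

$$\mathbb E[\sigma\mid s]=\tfrac14s+\tfrac34\cdot\tfrac13(2j_i-s)=j_i/2.$$

In both cases the mean slope at $x$ is $\frac12\operatorname{sign}(x-x_\theta)$. So $f(x)=\frac12|x-x_\theta|+\text{const}$.

*The lower bound.* Draw $\theta$ at random and then sample from $P_\theta$. Let $q_{k,N}$ be the least possible error probability in guessing $\theta_k$ from $\omega_k^1,\dots,\omega_k^N$. It equals half the sum, over all outcomes, of the smaller of the two likelihoods.

In (b), $q_{k,N}=4^{-N}/2$. In (a), there are at least $2^N/(N+1)$ outcomes with exactly $\lfloor N/2\rfloor$ positive signs. Keeping only these gives

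$$q_{k,N}\ge\frac{(1-\gamma_k)(1-\gamma_k^2)^{N/2}}{2(N+1)}.$$

Let $b>b_2>b_1>\beta$, with $\log4$ in place of $\beta$ for (b). Since $\gamma_k\downarrow\varepsilon$, there are $k_0,N_0$ such that $q_{k,N}\ge e^{-b_1N}$ for all $k>k_0$ and $N\ge N_0$.

The vectors $(\theta_k,\omega_k^1,\dots,\omega_k^N)$ are independent over $k$, so the posterior distribution of $\theta$ is a product. Any guess of $(\theta_1,\dots,\theta_k)$ is therefore correct with probability at most $\prod_{i\le k}(1-q_{i,N})$. Distinct intervals of level $k$ are at least $30l_k$ apart. Thus, if $|\tilde x_N-x_\theta|<l_k$, the level-$k$ interval nearest to $\tilde x_N$ gives a correct guess. For $k_N:=\lceil e^{b_2N}\rceil$ and large $N$ we conclude that

$$\operatorname{Prob}\{|\tilde x_N-x_\theta|<l_{k_N}\}\le\exp\big(-(k_N-k_0)e^{-b_1N}\big).$$

These bounds are summable. Also $\log(1/l_{k_N})\le k_N\log(k_N/r)\le e^{bN}$ for large $N$. The Borel–Cantelli lemma and Fubini's theorem give (4.2) for almost every $\theta$. It suffices to treat rational $b$, so the exceptional set can be chosen independently of $b$. ■

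For the program in part (a) and almost every $\theta$, the two theorems give

$$\lim_{N\to\infty}\frac1N\log\log\frac1{\mathrm{err}_N}=-\frac12\log\Big(1-\frac{\varepsilon^2}{L^2}\Big),\qquad\text{w.p.1}.$$

Part (b) shows that convexity of the expected cost does not restore exact convergence.

## 5. Sample size estimates

### 5.1 *Upper bounds for SAA*

**THEOREM 5.1** *Suppose that (A1), (A2′) and (A3) hold. Let $\delta\ge0$ and $\alpha\in(0,1)$. If*

$$N\ge\frac{O(1)L^2}{\varepsilon^2}\Big[n+\log\big(2+\mathcal V(\delta)\big)+\log\frac1\alpha\Big], \tag{5.1}$$

*then, with probability at least $1-\alpha$,*

$$\hat f_N(x)\ge\hat f_N(\bar x)+\tfrac\varepsilon2\|x-\bar x\|\qquad\text{for all }x\in\mathcal X\text{ with }\|x-\bar x\|>\delta, \tag{5.2}$$

*and hence $\mathrm{err}_N\le\delta$. The term $\log(2+\mathcal V(\delta))$ may be replaced by:*

*(a) $\log(2+\log(D/\delta))$, if $0<\delta<D$;*

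*(b) $\ell$, if $\delta=0$ and (P) holds;*

*(c) $\log(2+m\log\chi)$, if $\delta=0$ and (B) holds.*

*Proof* Let $\Psi:=\{\psi_x:x\in\mathcal X,\ \|x-\bar x\|>\delta\}$ and

$$Z_N:=\sup_{\psi\in\Psi}\Big|\frac1N\sum_{j=1}^N\psi(\xi^j)-\mathbb E\psi\Big|.$$

The cost $c$ cancels in $\hat f_N-f$, so (5.2) holds whenever $Z_N\le\varepsilon/2$.

The functions in $\Psi$ are bounded by $L$, and continuity in $x$ reduces the supremum to a countable one. The uniform entropy inequality [15, Theorem 2.14.1] states for such a class that

$$\mathbb EZ_N\le\frac{O(1)L}{\sqrt N}\sup_\mu\int_0^1\sqrt{1+\log\mathsf N_\mu(\eta L)}\,d\eta. \tag{5.3}$$

Here $\mu$ ranges over finitely supported probability measures, and $\mathsf N_\mu(r)$ is the number of $L^2(\mu)$-balls of radius $r$ needed to cover $\Psi$.

Fix $\mu$ and $\eta\in(0,1]$. Cover the unit sphere by at most $(5/\eta)^n$ compact subsets of diameter at most $\eta$. In each subset choose a direction $d$ for which the segment $\{t\ge0:\bar x+td\in\mathcal X\}$ is longest. Such a direction exists by compactness. If $d'$ is in the same subset and $\bar x+td'\in\mathcal X$ with $t>0$, then $\bar x+td\in\mathcal X$ and $|\psi_{\bar x+td'}-\psi_{\bar x+td}|\le\eta L$.

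For each chosen $d$, the curve $t\mapsto\psi_{\bar x+td}$, $t>\delta$, has length at most $L\mathcal V(\delta)$ in $L^1(\mu)$. It therefore contains an $\eta^2L$-net with at most $1+\mathcal V(\delta)/\eta^2$ points. Since $|\psi|\le L$, this is a $\sqrt2\eta L$-net in $L^2(\mu)$. Thus

$$\mathsf N_\mu(3\eta L)\le(5/\eta)^n\big(1+\mathcal V(\delta)/\eta^2\big).$$

By (5.3), $\mathbb EZ_N\le O(1)L\sqrt{[n+\log(2+\mathcal V(\delta))]/N}$.

Changing one observation changes $Z_N$ by at most $2L/N$. The bounded differences inequality [7] gives $Z_N\le\mathbb EZ_N+L\sqrt{2\log(1/\alpha)/N}$ with probability at least $1-\alpha$. So (5.1) implies (5.2) with that probability. Statements (a)–(c) follow from Proposition 3.1. ■

In cases (b) and (c), $\bar x$ is the unique global solution of the SAA problem with probability at least $1-\alpha$. Neither strict complementarity nor a density for $\xi$ is required.

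### 5.2 *Lower bounds for all estimators*

The three lower bounds rest on one testing argument.

**LEMMA 5.2** *Let $\varepsilon,\alpha\in(0,1/8]$, and let $x_1,\dots,x_K$, $K\ge2$, be distinct non-zero points of $\mathcal X$. Let $P_0$ be a distribution on a finite set $\Xi$ under which $w_1,\dots,w_K:\Xi\to\{-1,1\}$ have mean zero and are pairwise uncorrelated. Suppose that $R(\cdot,\xi)$ is 8-Lipschitz and*

$$\big|R(x_k,\xi)-\|x_k\|w_k(\xi)\big|\le\varepsilon\|x_k\|\qquad\text{for all }k,\xi.$$

*Put*

$$c(x):=2\varepsilon\|x\|+9\min_k\|x-x_k\|,\qquad dP_k:=(1-4\varepsilon w_k)\,dP_0.$$

*Then (A2′) holds with $L=18$, and (A3) holds under $P_k$ with $\bar x=x_k$. Any rule that returns $k$ with probability at least $1-\alpha$ under each $P_k$, $k=1,\dots,K$, needs*

$$N\ge\frac{\log(K/\alpha)}{256\,\varepsilon^2}.$$

*Proof* The Lipschitz bound is immediate. Under $P_k$, the mean of $w_k$ is $-4\varepsilon$ and the mean of every other $w_i$ is zero. Hence $f(x_k)\le-\varepsilon\|x_k\|$ and $f(x_i)\ge\varepsilon\|x_i\|$ for $i\ne k$, so

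$$f(x_i)-f(x_k)\ge\varepsilon\|x_i-x_k\|.$$

If $x_i$ is a point of the list nearest to $x\in\mathcal X$, then

$$f(x)-f(x_i)\ge(9-8-2\varepsilon)\|x-x_i\|\ge\varepsilon\|x-x_i\|.$$

Adding the two inequalities proves (A3).

The Kullback–Leibler divergence is at most the chi-square divergence, so for $k\ne1$,

$$\mathrm{KL}(P_k\|P_1)\le\mathbb E_{P_0}\frac{16\varepsilon^2(w_k-w_1)^2}{1-4\varepsilon w_1}\le64\varepsilon^2.$$

Under $P_1$, some $k\ne1$ is returned with probability at most $\alpha/(K-1)$. Under $P_k$, it is returned with probability at least $1-\alpha$. The data processing inequality, applied to this event, gives

$$64N\varepsilon^2\ge(1-\alpha)\log\frac{K-1}{\alpha}-\log2\ge\frac14\log\frac K\alpha.$$

The last step uses $\alpha\le1/8$, $K-1\ge K/2$ and $K/\alpha\ge16$. ■

**THEOREM 5.3** *There is an absolute constant $c_0>0$ with the following property. Let $0<\varepsilon\le L/144$ and $0<\alpha\le1/8$, and consider any of these cases:*

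*(a) $n\ge1$, $0<\delta\le1/16$ and $\Lambda=\log\log(1/\delta)$;*

*(b) $n=1$, $\delta=0$ and $\Lambda=\ell\ge24$, with condition (P) imposed;*

*(c) $n=1$, $\delta=0$ and $\Lambda=\log m$, $m\ge2$, with $\mathcal C=\mathbb R^m_+$, $H$ and $F$ affine in $(x,y)$, and condition (B) imposed with $\chi=2\sqrt m$.*

*Then there are a problem of that type with $D=1$ and finitely many distributions, each satisfying (A1), (A2′) and (A3), such that every estimator that is within $\delta$ of the minimizer with probability at least $1-\alpha$ under each of them needs*

$$N\ge\frac{c_0L^2}{\varepsilon^2}\Big[n+\Lambda+\log\frac1\alpha\Big].$$

*Proof* Scale the objective so that $L=18$ and hence $\varepsilon\le1/8$. In each case we apply Lemma 5.2.

For (b), use Proposition 3.2 with $p=\lfloor\ell/12\rfloor$, adding redundant inequalities if necessary. Take $\mathcal X=[0,1]$ and $F=\frac{13}2y_2$. Projections are non-expansive, so $R(\cdot,\xi)$ is $\frac{13}2$-Lipschitz. Let $P_0$ be uniform on the vectors $\xi_s$. The functions $w_b(\xi_s):=(-1)^{b^Ts}$, $b\ne0$, have mean zero and are pairwise uncorrelated. The lemma applies with $K=2^p-1$.

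For (c), take $\mathcal X=[0,1]$, $x_k:=4^{-k}$ for $k=1,\dots,m$, and $x_{m+1}:=0$. The constraints

$$0\le y_i\perp y_i-x+x_{i+1}\ge0,\qquad i=1,\dots,m,$$

have the solution $\bar y_i=\max\{x-x_{i+1},0\}$. Let $P_0$ be uniform on $\Xi=\{-1,1\}^m$, and let $w_k(\xi)$ be the $k$-th coordinate of $\xi$.

Let $R(\cdot,\xi)$ be the piecewise affine function with breakpoints $x_2,\dots,x_m$ such that $R(0,\xi)=0$ and $R(x_k,\xi)=w_k(\xi)x_k$ for $k\le m$. Its slopes are at most $5/3$ in absolute value. Hence $R=\sum_ia_i(\xi)\bar y_i$ with $|a_i(\xi)|\le10/3$. With $F:=a(\xi)^Ty$, condition (B) holds for $\chi=2\sqrt m$. The lemma applies with $K=m$.

For (a), first use the preceding problem with $m=\lfloor\log_4(1/\delta)\rfloor\ge2$, on a segment in $\mathbb R^n$. Its points $x_1,\dots,x_m$ are at least $3\delta$ apart, so an estimate with error at most $\delta$ identifies $k$. Since $m/\alpha\ge8m\ge\log(1/\delta)$, this gives the required bound without the term $n$.

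Next let $\mathcal X$ be the ball of radius $1/2$ about the origin. Choose a maximal $1/4$-separated subset $\{x_1,\dots,x_K\}$ containing a point of norm $1/8$. It does not contain the origin, and a volume comparison gives $K\ge2^n$. Let $w_1,\dots,w_K$ be independent uniform signs. The function $x_k\mapsto\|x_k\|w_k$ is 4-Lipschitz, and we take for $R$ a 4-Lipschitz extension to $\mathcal X$. This is of the form (1.1), with $F$ independent of $y$. Again an estimate with error at most $\delta$ identifies $k$, and the lemma gives the required bound without the term $\Lambda$. Choosing whichever of the two problems gives the larger bound proves (a). ■

In case (b) the lower level is a Euclidean projection and $F$ is a multiple of one coordinate. All the requirements of (B) hold with $\chi=2$, except that $\mathcal C$ is not a box. The exponential gap between (b) and (c) is therefore due to the shape of $\mathcal C$. That example uses doubly exponentially large coefficients and a first-stage cost with exponentially many affine pieces, neither of which is restricted in Theorem 5.1. We have not determined whether the dependence on $\chi$ in Theorem 5.1(c) is necessary, or whether the term $n$ is always needed under (P) or (B).
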